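\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weighted Supergeo Design:\\ The Approximability of Optimal Geographic Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Supergeo design balances a geographic experiment without discarding any geo, but its loss is NP-hard to approximate within any factor. We show that the picture changes when the estimator may give the geos random weights. We consider binary treatments without interference, an unrestricted overall effect, and compact convex sets of second-moment bounds on the baseline responses and on the heterogeneity of the effects. Let $\kappa$ measure the heterogeneity relative to the uncertainty in the baseline. A convex program yields an experiment whose worst-case mean squared error is at most $\frac\pi2(1+\kappa)$ times the minimum over \emph{all} designs and \emph{all} estimators. A second program comes within a factor $\frac\pi2+(\frac\pi2-1)\kappa$ of every design that uses equal weights, and so of every supergeo design. Both factors can be approached in polynomial time whenever linear optimization over the moment bounds is tractable. The second factor is exact: for every fixed $\kappa\ge0$ it is NP-hard to certify a smaller one, even against perfectly balanced supergeo designs of bounded size.
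\end{abstract}

\section{Introduction}

An advertiser who wants to measure the return on additional spend often has to randomize whole regions, or \emph{geos}. There are few of them and they differ greatly in size. The precision of the result therefore depends heavily on two choices: how treatment is assigned and how the responses are combined.

Matching geos in pairs tends to leave some poor pairs. Trimming these pairs lowers the variance \citep{chen2022}, but causes bias when effects vary across geos. \citet{chen2023} proposed to match unions of geos, called \emph{supergeos}, so that nothing has to be trimmed. They proved that it is NP-hard to decide whether their loss can be made zero, which rules out every finite approximation factor. Their implementation relies on integer programming and heuristics, and \citet{shaw2025} develops a more scalable heuristic. This leaves open the question behind the proposal. Among all ways to match, trim, weight and adjust, how precise is the best one, and how close to it can an efficient algorithm come?

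Much of the theory of covariate balance holds the estimator fixed. \citet{kallus2018} characterizes minimax designs for the difference in means and proposes semidefinite heuristics. The Gram--Schmidt walk of \citet{harshaw2024} is efficient and has an explicit variance bound, but that bound is not a multiple of the optimum for the given covariates. \citet{guo2025} and \citet{thiyageswaran2026} obtain assignments by thresholding an optimized Gaussian vector. Synthetic designs choose the assignment and the weights together, by solving hard optimization problems \citep{doudchenko2021,abadie2021}. The minimax risk over both design and estimator has recently been studied for bounded outcomes without covariates \citep{hull2026,sudijono2026} and for network experiments \citep{kandiros2026}.

The closest approximation guarantee is that of \citet{bhat2020}. In a linear model with a constant effect, they obtain a fraction $2/\pi$ of the best precision of least squares. This is a case of positive semidefinite quadratic maximization over signs, for which the constant is due to \citet{nesterov1998} and is NP-hard to improve \citep{briet2017}. For homogeneous effects and a single known covariance matrix, our constant $\pi/2$ is this known one. In that case trimming causes no bias and a deterministic assignment is optimal. Our results allow heterogeneous effects and adversarial noise, which are the reasons for using many randomized supergeo pairs.

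\paragraph{Weighted supergeo design.}
A supergeo design attaches one random sign to each of several disjoint supergeo pairs. We let the pairs overlap and attach a Gaussian coefficient to each. Summing gives every geo a real number. More generally, we allow any centered Gaussian vector. Its signs determine treatment, as in the rounding of \citet{goemans1995}. Taking signs would destroy the balance, so we keep the vector itself as the weights of a ratio estimator. We then draw each vector with probability proportional to the square of that estimator's denominator, which removes the risk caused by small denominators. Sampling in proportion to a denominator goes back to \citet{lahiri1951}, and the squared version is the one-regressor case of volume sampling \citep{derezinski2018}.

\paragraph{Contributions.}
The following results hold in the second-moment model of Section~\ref{sec:model}, where $\kappa$ is the heterogeneity ratio. Put
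\[
\alpha(\kappa):=\frac\pi2+\Big(\frac\pi2-1\Big)\kappa .
\]
\begin{itemize}
\item We give a convex program that determines the minimax risk within a factor $\frac\pi2(1+\kappa)$, together with an experiment that attains the bound. The comparison includes biased and nonlinear estimators, such as trimmed match (Theorem~\ref{thm:main}(a)).
\item We give an experiment within a factor $\alpha(\kappa)$ of the best design with equal weights, for any number of matching variables and any supergeo sizes (Theorem~\ref{thm:main}(b)).
\item We prove that certifying a factor below $\alpha(\kappa)$ is NP-hard, even when a perfectly balanced supergeo design of bounded size exists (Theorem~\ref{thm:hard}). The approximation threshold of the minimax risk is therefore of order $1+\kappa$, and tends to $\pi/2$ as $\kappa\to0$.
\item We give a variant that is exactly unbiased for all heterogeneous effects, and another that has a finite-sample lower confidence bound when the effects are nonnegative.
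\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:model} sets up the model and bounds the risk from both sides. Section~\ref{sec:algo} gives the algorithm and states the hardness result. Section~\ref{sec:examples} works through examples. The appendices treat unbiasedness and inference and prove the hardness result.

\section{Model}\label{sec:model}

There are $N$ geos. An assignment is a vector $w\in\{\pm1\}^N$, where $w_g=1$ means that geo $g$ is treated. Treatment raises the spend of $g$ by a fixed amount $2s_g>0$ and its response by $2s_g\theta_g$. It does not affect other geos. We choose the unit of money so that $\sum_g s_g=1$. The estimand is the incremental return on ad spend (iROAS),
\[
\theta:=\sum_g s_g\theta_g .
\]
Let $\delta_g:=s_g(\theta_g-\theta)$, so that $\sum_g\delta_g=0$. The \emph{baseline} $\mu_g$ is the average of the two potential responses of $g$, net of any fixed forecast. Writing $\circ$ for the entrywise product, the observed responses are
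\begin{equation}\label{eq:model}
Y=\mu+(\theta s+\delta)\circ w .
\end{equation}
We write $\preceq$ for the positive semidefinite (PSD) order. A \emph{correlation matrix} is a PSD matrix with unit diagonal.

\paragraph{Design and estimators.}
An \emph{experiment} consists of a random seed independent of $(\mu,\delta)$, an assignment $w$ determined by the seed, and an estimator $\hat\theta$. The estimator may be any measurable function of the seed and $Y$. An experiment has \emph{equal weights} if it uses the empirical estimator
\[
\hat\theta=\ip wY=\theta+\ip w\mu .
\]
A \emph{supergeo design} partitions the geos into pairs of nonempty sets and treats one set in each pair by an independent fair coin. It uses equal weights. The size of a pair is the total number of geos in it.

The designs we construct treat each geo with probability $1/2$, so they spend the budget $1$ in expectation. This differs from \citet{chen2023}, who rescale the increments after assignment to meet the budget exactly.

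\paragraph{Model assumptions.}
Knowledge from the pretest period enters through second moments.

\begin{assumption}[Moment bounds]\label{ass:moments}
We are given nonempty compact convex sets $\cK$ and $\cH$ of PSD matrices. Some $K\in\cK$ is positive definite, and $H\one=0$ for all $H\in\cH$. The value $\theta\in\mathbb R$ is unrestricted. The pair $(\mu,\delta)$ may have any joint distribution such that
\[
\E\mu\mu^\top\preceq K\quad\text{and}\quad \E\delta\delta^\top\preceq H
\qquad\text{for some }K\in\cK,\ H\in\cH .
\]
\end{assumption}

The vectors $\mu$ and $\delta$ need not be centered, and they may be deterministic. For matching variables $X\in\mathbb R^{N\times d}$ and independent noise, one can take $\cK=\{XX^\top+I\}$. For arbitrarily dependent noise of scale $n_g>0$, one can take
\begin{equation}\label{eq:adversarial}
\cK=\{XX^\top+C:\ C\succeq0,\ C_{gg}\le n_g^2\text{ for all }g\}.
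\end{equation}
This is a second-moment version of the adversarial noise model of \citet{chen2023}.

\begin{assumption}[Heterogeneity ratio]\label{ass:kappa}
The number $\kappa\ge0$ is such that, for every $H\in\cH$ and every correlation matrix $\Gamma$, there is $K\in\cK$ with $H\circ\Gamma\preceq\kappa K$.
\end{assumption}

By compactness some finite $\kappa$ always works, and our algorithms do not need to know it. Homogeneous effects correspond to $\kappa=0$. For the class \eqref{eq:adversarial} it is enough that $H_{gg}\le\kappa n_g^2$ for all $g$ and all $H\in\cH$. Thus $\kappa$ is small when $s_g|\theta_g-\theta|$ is small compared with the noise in the response of geo $g$. Heterogeneity can still dominate the error of trimming in this regime (Section~\ref{sec:examples}).

The \emph{risk} of an experiment is the supremum of $\E(\hat\theta-\theta)^2$ under Assumption~\ref{ass:moments}. Let $\OPT$ be the infimum of the risk over all experiments, and let $\OPT_\eq\ge\OPT$ be the infimum over those with equal weights. Define the convex functions
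\[
V(A):=\max_{K\in\cK}\tr(KA),\qquad W(b):=\max_{H\in\cH}b^\top Hb .
\]
An experiment with equal weights has risk $V(\E ww^\top)$.

\paragraph{Weighted supergeo design.}
Call a pair $(A,b)$ of a matrix and a vector \emph{admissible} if
\begin{equation}\label{eq:admissible}
A\succeq0,\qquad b_g^2\le A_{gg}\ \text{ for all }g,\qquad \ip sb=1 .
\end{equation}
Put $\sigma_g=\sqrt{A_{gg}}$ and $\rho_g=b_g/\sigma_g\in[-1,1]$, with $\rho_g=1$ if $\sigma_g=0$. Choose a correlation matrix $\Gamma$ with $A_{gh}=\sigma_g\sigma_h\Gamma_{gh}$.

Under a reference law $P$, let $\xi\sim\mathcal N(0,\Gamma)$. Let $\varepsilon_g\in\{\pm1\}$ have mean $\rho_g$ and be independent of each other and of $\xi$. Define
\begin{equation}\label{eq:design}
w_g=\varepsilon_g\,\mathrm{sign}(\xi_g),\qquad
a_g=\sqrt{\pi/2}\;\sigma_g\xi_g,\qquad
c=a\circ w,\qquad D=\ip sc .
\end{equation}
Since $\E_P|\xi_g|=\sqrt{2/\pi}$, we have $\E_Pc=b$ and $\E_PD=1$.

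The \emph{weighted supergeo design} for $(A,b)$ draws $(\xi,\varepsilon)$ from the law $Q$ with density
\[
\frac{dQ}{dP}=\frac{D^2}{\E_PD^2},
\]
applies the assignment $w$, and reports $\hat\theta=\ip aY/D$. Note that $D\ne0$ almost surely under $Q$.

By \eqref{eq:model}, $\hat\theta-\theta=(\ip a\mu+\ip c\delta)/D$. The density of $Q$ cancels the squared denominator, and $\E_PD^2\ge1$. For fixed $\mu$ and $\delta$ this gives
\begin{equation}\label{eq:mse}
\E_Q(\hat\theta-\theta)^2\le\E_P\big(\ip a\mu+\ip c\delta\big)^2
=\frac\pi2\,\mu^\top A\mu+\delta^\top\E_P[cc^\top]\,\delta .
\end{equation}
The cross term vanishes because $\xi\mapsto-\xi$ negates $a$ and preserves $c$.

\subsection{Homogeneous $\theta_g$}

If $\delta=0$, then \eqref{eq:mse} bounds the mean squared error by $\frac\pi2\mu^\top A\mu$ for every $\mu$. With equal weights the mean squared error is $\mu^\top\E[ww^\top]\mu$, and it is NP-hard to optimize over the matrices $\E ww^\top$. Random weights make \emph{every} correlation matrix available, at the price $\pi/2$. In particular, a matching variable in the kernel of $A$ is balanced exactly in every draw.

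\subsection{Heterogeneous $\theta_g$}

The last term of \eqref{eq:mse} has two parts. The first comes from the mean weights $b$. It is the bias of trimming or reweighting, and it vanishes when $b=\one$. The second comes from the fluctuation of the weights. The next lemma charges that part to $V(A)$.

\begin{lemma}\label{lem:upper}
Under Assumptions~\ref{ass:moments} and~\ref{ass:kappa}, the weighted supergeo design for an admissible pair $(A,b)$ has risk at most
\[
\Big[\frac\pi2+\Big(\frac\pi2-\min_g\rho_g^2\Big)\kappa\Big]V(A)+W(b).
\]
\end{lemma}

\begin{proof}
Standard Gaussians $\xi_g,\xi_h$ with correlation $x$ satisfy
\[
\frac\pi2\,\E|\xi_g\xi_h|=\sqrt{1-x^2}+x\arcsin x=:1+x\psi(x).
\]
The middle expression has derivative $\arcsin x$. Hence $\psi$ is a power series with nonnegative coefficients, whose sum is $\psi(1)=\frac\pi2-1$. Applying $\psi$ entrywise and comparing entries gives
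\begin{equation}\label{eq:cc}
\E_P[cc^\top]=bb^\top+A\circ M,\qquad
M:=(\rho\rho^\top)\circ\psi(\Gamma)+\frac\pi2\,\diag(1-\rho_g^2).
\end{equation}
Both summands of $M$ are PSD, the first by the Schur product theorem, and $M_{gg}=\frac\pi2-\rho_g^2$. Let $m=\frac\pi2-\min_g\rho_g^2$. Raising every diagonal entry of $M$ to $m$ shows that $M\preceq m\Gamma'$ for a correlation matrix $\Gamma'$. For $H\in\cH$, Assumption~\ref{ass:kappa} now gives
\[
\tr\big(H(A\circ M)\big)\le m\,\tr\big(H(A\circ\Gamma')\big)
=m\,\tr\big(A(H\circ\Gamma')\big)\le m\kappa V(A).
\]
Substitute \eqref{eq:cc} into \eqref{eq:mse} and average over $(\mu,\delta)$.
\end{proof}

\subsection{A lower bound for every experiment}

As usual under second-moment constraints, Gaussian distributions provide the hard cases.

\begin{lemma}\label{lem:lower}
Let $K\in\cK$, $H\in\cH$ and $r:\{\pm1\}^N\to[0,\infty)$. Suppose that
\[
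a^\top Ka+(a\circ w)^\top H(a\circ w)\ge r(w)
\]
for every assignment $w$ and every $a\in\mathbb R^N$ with $\ip a{s\circ w}=1$. Then every experiment has risk at least $\E\,r(w)$, where the expectation is over its assignment.
\end{lemma}

\begin{proof}
Take independent $\mu\sim\mathcal N(0,K)$ and $\delta\sim\mathcal N(0,H)$, and condition on the seed. Put $x=s\circ w$, $r=r(w)$ and $K_w=K+H\circ ww^\top$. Then $Y\sim\mathcal N(\theta x,K_w)$. By homogeneity, the hypothesis says that $K_w\succeq rxx^\top$. So $Y$ has the distribution of
\[
(\theta+\sqrt r\,\gamma)\,x+\zeta,
\]
where $\gamma\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,K_w-rxx^\top)$ are independent. Give $\theta$ the prior $\mathcal N(0,t^2)$. Even an estimator that sees both $\theta+\sqrt r\gamma$ and $\zeta$ has Bayes risk at least $rt^2/(r+t^2)$. Average over the seed and let $t\to\infty$.
\end{proof}

\section{Algorithm}\label{sec:algo}

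Lemma~\ref{lem:upper} suggests two convex programs:
\begin{align}
U&:=\min\{V(A)+W(b):\ (A,b)\text{ is admissible}\},\label{eq:U}\\
U_\eq&:=\min\{V(A):\ A\text{ is a correlation matrix}\}.\label{eq:Ueq}
\end{align}
Both minima are attained because $\cK$ contains a positive definite matrix. In \eqref{eq:U}, the matrix $A$ decides how the geos are balanced against one another, and $b$ decides how much the effect in each geo counts.

\begin{theorem}[Approximation]\label{thm:main}
Suppose that Assumptions~\ref{ass:moments} and~\ref{ass:kappa} hold.
\begin{enumerate}
\item[(a)] We have $U\le\OPT$. The weighted supergeo design for a minimizer of \eqref{eq:U} has risk at most
\[
\frac\pi2(1+\kappa)\,U\le\frac\pi2(1+\kappa)\,\OPT .
\]
\item[(b)] We have $U_\eq\le\OPT_\eq$. The weighted supergeo design for a minimizer of \eqref{eq:Ueq}, with $b=\one$, has risk at most
\[
\alpha(\kappa)\,U_\eq\le\alpha(\kappa)\,\OPT_\eq .
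\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The admissible pairs form a convex set. The function $\tr(KA)+b^\top Hb$ is continuous, convex in $(A,b)$ and linear in $(K,H)$, and $\cK\times\cH$ is compact and convex. By the minimax theorem \citep{sion1958}, there is a single pair $(K,H)\in\cK\times\cH$ with
\[
\tr(KA)+b^\top Hb\ge U\qquad\text{for all admissible }(A,b).
\]
If $\ip a{s\circ w}=1$, then $(aa^\top,a\circ w)$ is admissible. So Lemma~\ref{lem:lower} applies with $r\equiv U$, and $\OPT\ge U$. The upper bound follows from Lemma~\ref{lem:upper}.

(b) Every matrix $\E ww^\top$ is a correlation matrix, so $U_\eq\le\OPT_\eq$. In Lemma~\ref{lem:upper} we now have $\rho_g=1$ for all $g$, and $W(\one)=0$.
\end{proof}

We next show that both experiments can be implemented in expected polynomial time, at the cost of a factor $1+O(\eta)$ in the risk bounds, for any $\eta\in(0,1)$. In the sampling step we count real arithmetic and one-dimensional random draws as single operations.

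\paragraph{Solving the programs.}
Suppose that linear functions can be maximized over $\cK$ and $\cH$ in polynomial time. Suppose also that we know $0<\lambda\le\Lambda$ such that some $K\in\cK$ satisfies $K\succeq\lambda I$, and every matrix in $\cK\cup\cH$ is $\preceq\Lambda I$. Then we can evaluate $V$, $W$ and their subgradients.

Every admissible pair has $V(A)\ge\lambda\,\tr A\ge\lambda\|b\|^2\ge\lambda$, while $(I,\one)$ has value at most $\Lambda N$. We may therefore restrict to $\tr A\le2\Lambda N/\lambda$, and additive error $\eta\lambda$ implies relative error $\eta$. The ellipsoid method \citep{gls1988} reaches this accuracy in time polynomial in the input size, $\log(\Lambda/\lambda)$ and $\log(1/\eta)$.

\paragraph{Sampling the design.}
Put $S=\sum_gs_g\sigma_g$. By the Cauchy--Schwarz inequality,
\[
D^2\le\overline D^2:=\frac\pi2\,S\sum_gs_g\sigma_g\xi_g^2 .
\]
Choose a geo $g$ with probability $s_g\sigma_g/S$. Draw $\xi_g$ from the density proportional to $x^2e^{-x^2/2}$, and draw the rest of $(\xi,\varepsilon)$ from its conditional law under $P$. The result has density proportional to $\overline D^2$ with respect to $P$. Accepting it with probability $D^2/\overline D^2$ gives an exact draw from $Q$.

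The acceptance rate is $\E_PD^2/(\frac\pi2S^2)$. In part (b) we have $S=1$, so the rate is at least $2/\pi$. In part (a), first replace $A$ by $(1+\eta)A$. Then \eqref{eq:cc} gives
\[
\E_PD^2\ge\frac\pi2\sum_gs_g^2\sigma_g^2(1-\rho_g^2)\ge\frac\pi2\cdot\frac{\eta}{1+\eta}\cdot\frac{S^2}N,
\]
so the expected number of trials is at most $2N/\eta$.

\subsection{NP-hardness}

Theorem~\ref{thm:main}(b) makes no use of the fact that supergeos are small. When their size is bounded, an algorithm can list every candidate pair, and one might hope for a better factor. The next theorem shows that no better factor holds for all bounded sizes.

\begin{theorem}[NP-hardness]\label{thm:hard}
Fix a rational $\kappa\ge0$ and $\eta>0$. There are constants $u$ and $C$ with the following property. Consider instances with
\[
s_g=1/N,\qquad \cH=\{\kappa(I-\one\one^\top/N)\},\qquad \cK=\{K\},
\]
where $K$ is a rational matrix with $I\preceq K\preceq CI$. It is NP-hard to distinguish between these two cases:
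\begin{itemize}
\item[] \textsc{Yes}: some supergeo design whose pairs all have size $u$ has risk $N$.
\item[] \textsc{No}: every experiment has risk at least $(\alpha(\kappa)-\eta)N$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{sec:hardproof}. These instances satisfy Assumption~\ref{ass:kappa}, since $H\circ\Gamma=\kappa(I-\Gamma/N)\preceq\kappa K$. If we write $K=I+XX^\top$, risk $N$ means that the supergeo design balances every column of $X$ exactly.

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can therefore output an experiment together with a valid risk bound that improves on the factor $\alpha(\kappa)$ by a constant. Nor can it approximate $\OPT$ within a constant factor below $\alpha(\kappa)$. Both conclusions extend to irrational $\kappa$ by approximation from below.

\subsection{Relation to the MIP formulation}

The mixed-integer program (MIP) of \citet{chen2023} has a variable $x_G\in\{0,1\}$ for each candidate supergeo pair $G$, and requires each geo to be covered once. Let $f_G\in\{0,\pm1\}^N$ record the two sides of $G$. For any \emph{fractional} cover $x\ge0$,
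\[
A=\sum_Gx_Gf_Gf_G^\top
\]
is a correlation matrix. If $Z$ is the vector of pretest responses, then $Z^\top AZ$ is the objective value of $x$. We can take $\xi=\sum_G\sqrt{x_G}\,\gamma_Gf_G$ with independent standard Gaussians $\gamma_G$. So a solution of the linear relaxation can be run as an experiment without being rounded to a partition.

\section{Examples}\label{sec:examples}

\paragraph{Triples.}
Suppose that three geos have pretest responses that are the side lengths of a triangle. Traverse the triangle, and let $A$ be the Gram matrix of the unit vectors along its sides. Then $AZ=0$, so the weighted imbalance $\ip aZ$ is zero in every draw. A block-diagonal $A$ does the same for any partition into such triples. Equal weights balance a triple only when its triangle is degenerate, and deciding whether a partition into degenerate triangles exists is the NP-hard problem of \citet{chen2023}.

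\paragraph{How much to trim.}
Take \eqref{eq:adversarial} with $X=0$, and let $\cH$ consist of all PSD matrices with $H\one=0$ and $H_{gg}\le h_g^2$. We can take $\kappa=\max_gh_g^2/n_g^2$. Here $V(A)\ge\sum_gn_g^2A_{gg}$, with equality for diagonal $A$. Also $W(b)$ is the maximum of $\ip b\delta^2$ over vectors with $|\delta_g|\le h_g$ and $\sum_g\delta_g=0$, as one sees by taking $\delta=Hb/\sqrt{b^\top Hb}$. Linear programming duality gives
\[
U=\min_{\ip sb=1,\ t\in\mathbb R}\ \sum_gn_g^2b_g^2+\Big(\sum_gh_g|b_g-t|\Big)^2 .
\]
For $s_g=1/N$, $n_g=1$ and $h_g=\sqrt\kappa$, dropping a fixed half of the geos has value $2N+\kappa N^2$. Thus for $1/N\ll\kappa\ll1$ the bias dominates the error of such trimming, while the factor in Theorem~\ref{thm:main}(a) is still $\frac\pi2+o(1)$.

\paragraph{Both the design and the weights matter.}
Let $s$ and $\cH$ be as in Theorem~\ref{thm:hard}, and split the geos into three equal groups. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each group and sum to zero. Take $\cK=\{K\}$ with $K=I+N(I-\Pi)$. The correlation matrix $A=\frac N2\Pi$ gives risk at most $\alpha(\kappa)N$.

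Every assignment has $\|\Pi w\|^2\le\frac89N$, so every experiment with equal weights has risk at least $N^2/9$. Under independent fair coins, Lemma~\ref{lem:lower} applies with $r(w)=N^2/(w^\top K^{-1}w)$. By Jensen's inequality every estimator then has risk at least $N^2/\tr K^{-1}\ge N^2/3$.

\section{Future work}

Several questions remain open.
\begin{itemize}
\item For $\kappa>0$ we have determined the exact factor relative to $\OPT_\eq$, but not relative to $\OPT$. The latter lies between $\alpha(\kappa)$ and $\frac\pi2(1+\kappa)$.
\item The size $u$ in Theorem~\ref{thm:hard} is large, and the reduction uses many matching variables. Better factors may be possible for $u=4$ or for a single matching variable.
\item Our designs treat half of the geos on average. We do not know the threshold under a hard cap that allows only a small fraction to be treated.
\item Our guarantees are worst-case bounds. A good supergeo design, when one can be found, may have smaller risk than ours. We have not compared the two on advertising data.
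\end{itemize}

\appendix

\section{Exact unbiasedness}

In this appendix and the next, $A$ is a correlation matrix and $b=\one$. Thus $w=\mathrm{sign}(\xi)$ and $D=\sqrt{\pi/2}\sum_gs_g|\xi_g|$. We write $\xi=A^{1/2}\gamma$ with $\gamma$ a standard Gaussian vector under $P$.

Under $Q$ the estimator can be biased when effects are heterogeneous, and Theorem~\ref{thm:main} includes this bias in the risk. Replacing the density $D^2/\E_PD^2$ by $D$ removes the bias. To sample from this law, choose $g$ with probability $s_g$, draw $\xi_g$ from the density proportional to $|x|e^{-x^2/2}$, and draw the other coordinates conditionally.

\begin{proposition}
Draw $\xi$ from the law with density $D$ with respect to $P$. Then $\hat\theta=\ip aY/D$ is unbiased for $\theta$ for all fixed $\mu$ and $\theta_1,\dots,\theta_N$. If Assumptions~\ref{ass:moments} and~\ref{ass:kappa} hold and
\begin{equation}\label{eq:nu}
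A\preceq\diag\big(1/(\nu s_g)\big)\qquad\text{for some }\nu>3,
\end{equation}
then the risk is at most
\[
\frac\pi2(1+\kappa)\,V(A)\cdot\frac{\nu}{\nu-1}\Big(1+\frac{\pi\nu}{(\nu-2)(\nu-3)}\Big).
\]
\end{proposition}

The matrix $\E ww^\top$ of a supergeo design satisfies \eqref{eq:nu} if $\sum_{g\in G}s_g\le1/\nu$ for each of its pairs $G$. Adding \eqref{eq:nu} to the program \eqref{eq:Ueq} therefore gives an unbiased experiment within a factor $\frac\pi2(1+\kappa)(1+O(1/\nu))$ of every such design, as $\nu\to\infty$.

\begin{proof}
Let $F=\ip a\mu+\ip c\delta$. The bias is $\E_PF=\sum_g\delta_g=0$. The mean squared error is
\[
\E_P[F^2/D]=\int_0^\infty\E_P[e^{-tD}]\;\E_t[F^2]\,dt,
\]
where $\E_t$ refers to the law with density proportional to $e^{-tD}$ with respect to $P$. Since $D$ is convex in $\gamma$, this law satisfies $\Var_tf\le\E_t\|\nabla f\|^2$ for Lipschitz $f$ \citep{brascamp1976}. Almost everywhere,
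\[
\|\nabla F\|^2=\frac\pi2(\mu+\delta\circ w)^\top A(\mu+\delta\circ w),\qquad
\|\nabla D\|^2=\frac\pi2(s\circ w)^\top A(s\circ w)\le\frac\pi{2\nu}.
\]
By symmetry $\E_tw=0$. Assumption~\ref{ass:kappa} with $\Gamma=\E_tww^\top$ then shows that the average of $\Var_tF$ over $(\mu,\delta)$ is at most $v:=\frac\pi2(1+\kappa)V(A)$. Next, $\E_0F=0$ and $\frac{d}{dt}\E_tF=-\mathrm{Cov}_t(F,D)$, so
\[
(\E_tF)^2\le t\int_0^t\Var_rF\;\Var_rD\,dr .
\]
The average of $\E_tF^2$ over $(\mu,\delta)$ is therefore at most $v\,(1+\pi t^2/(2\nu))$.

We use the Gaussian H\"older inequality of \citet[Theorem~1]{cdp2015}. It says that if the correlation matrix of $\xi$ is $\preceq\diag(p_g)$, then $\E\prod_gf_g(\xi_g)\le\prod_g(\E f_g(\xi_g)^{p_g})^{1/p_g}$ for nonnegative functions $f_g$. With $p_g=1/(\nu s_g)$ and $B=\sqrt{\pi/2}\,|\gamma_1|$, it gives
\[
\E_Pe^{-tD}\le\big(\E e^{-tB/\nu}\big)^\nu .
\]
The variable $B$ has mean $1$ and a log-concave survival function. Hence $\Pr(B>x)-e^{-x}$ has integral zero on $[0,\infty)$ and changes sign once, from positive to negative. It follows that for $r\ge0$,
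\[
\E e^{-rB}=1-r\int_0^\infty e^{-rx}\Pr(B>x)\,dx\le\frac1{1+r}.
\]
The risk is thus at most $v\int_0^\infty(1+\frac{\pi t^2}{2\nu})(1+\frac t\nu)^{-\nu}dt$, which equals the stated bound.
\end{proof}

\section{Inference}

Under any of our designs, the hypothesis that all $\theta_g$ equal a given value can be tested exactly by redrawing the seed. If $\xi$ is drawn from $P$ itself, there are closed-form results, and one of them allows heterogeneous effects. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}
Fix $\mu$ and $\theta_1,\dots,\theta_N$, and draw $\xi$ from $P$.
\begin{enumerate}
\item[(a)] If all $\theta_g=\theta$ and $\mu^\top A\mu>0$, then $\ip\xi e/\sqrt{e^\top Ae}$ is exactly standard normal, where $e=Y-\theta s\circ w$.
\item[(b)] If all $\theta_g\ge0$, then for every $z\ge0$,
\[
\Pr\Big(\theta\ge\ip aY-z\sqrt{\tfrac\pi2\,Y^\top AY}\Big)\ge\Phi(z).
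\]
\end{enumerate}
\end{proposition}

\begin{proof}
In (a) we have $e=\mu$. For (b), the function
\[
F(\gamma):=\ip aY=\sqrt{\pi/2}\sum_g\big(\mu_g\xi_g+s_g\theta_g|\xi_g|\big)
\]
is convex and has mean $\theta$. The median of a convex function of a Gaussian vector is at most its mean \citep{kwapien1994}. So the closed set $\mathcal C=\{F\le\theta\}$ has probability at least $1/2$. By Gaussian isoperimetry \citep{borell1975}, with probability at least $\Phi(z)$ there is $\gamma'\in\mathcal C$ with $\|\gamma-\gamma'\|\le z$. The vector $\sqrt{\pi/2}\,A^{1/2}Y$ is a subgradient of $F$ at $\gamma$. On this event, therefore,
\[
\theta\ge F(\gamma')\ge F(\gamma)-z\sqrt{\tfrac\pi2\,Y^\top AY}.\qedhere
\]
\end{proof}

\section{Proof of NP-hardness}\label{sec:hardproof}

We prove Theorem~\ref{thm:hard} by a reduction from Label Cover. An instance is a simple bipartite graph with sides $\mathcal V$ and $\mathcal Y$, together with a map $p_{vy}:[L]\to[L']$ for each edge $vy$. A labeling gives each $v\in\mathcal V$ a label $i(v)\in[L]$ and each $y\in\mathcal Y$ a label $\ell(y)\in[L']$. It satisfies the edge $vy$ if $p_{vy}(i(v))=\ell(y)$. The following standard result is parallel repetition \citep{raz1998} applied to the regular form of 3SAT in \citet{feige1998}.

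\begin{theorem}[Label Cover]\label{thm:lc}
For every $\beta>0$ there are integers $L,L',d,d'$ such that the following is NP-hard on instances with all degrees equal to $d$ in $\mathcal V$ and to $d'$ in $\mathcal Y$. Distinguish the case in which some labeling satisfies every edge from the case in which every labeling satisfies at most a fraction $\beta$ of the edges.
\end{theorem}

Our gadget is the partition system that \citet{feige1998} used for maximum coverage, with independent signs added so that each set becomes a supergeo pair. The main step is to show that, in the second case, no real combination of these pairs is much closer to a sign vector than a Gaussian vector is.

\paragraph{Construction.}
Fix an integer $k\ge4$ and apply Theorem~\ref{thm:lc} with $\beta=k^{-11}$. A \emph{star} is a tuple $T=(y,v_1,\dots,v_k)$ in which $y\in\mathcal Y$ and each $v_j$ is a neighbor of $y$. Repetitions are allowed. The geos are the triples
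\[
(T,x,\varepsilon),\qquad T\text{ a star},\quad x\in[k]^{L'},\quad\varepsilon\in\{\pm1\}^{k\times L}.
\]
Their number $N$ is a constant multiple of $|\mathcal Y|$. For $v\in\mathcal V$ and $i\in[L]$, define $f_{v,i}\in\{0,\pm1\}^N$ by
\[
f_{v,i}(T,x,\varepsilon)=
\begin{cases}
\varepsilon_{j,i}&\text{if $v$ is adjacent to $y$ and $v_j=v$ for $j=x_{p_{vy}(i)}$},\\
0&\text{otherwise.}
\end{cases}
\]
In a uniformly random geo, each $v_j$ is uniform on $\mathcal V$. Each $f_{v,i}$ therefore has support of size $u:=N/|\mathcal V|$, which is a constant because $|\mathcal Y|/|\mathcal V|=d/d'$. It takes the two signs equally often, so it describes a supergeo pair of size $u$.

For fixed $(T,x)$, distinct nonzero functions $f_{v,i}$ use distinct coordinates of $\varepsilon$. Hence these vectors are orthogonal, and $\Pi:=u^{-1}\sum_{v,i}f_{v,i}f_{v,i}^\top$ is the orthogonal projection onto their span. Set
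\[
K:=I+k(1+\kappa)(I-\Pi),\qquad C:=1+k(1+\kappa).
\]

\paragraph{The \textsc{Yes} case.}
Suppose that a labeling satisfies every edge. The geo $(T,x,\varepsilon)$ lies in the support of $f_{v,i(v)}$ exactly when $v=v_j$ for $j=x_{\ell(y)}$. So the pairs $f_{v,i(v)}$, $v\in\mathcal V$, partition the geos. Every assignment of this supergeo design has the form $w=\sum_v\pm f_{v,i(v)}$. Thus $\Pi w=w$ and $w^\top Kw=N$, and the risk is $N$.

\paragraph{The \textsc{No} case.}
Suppose from now on that every labeling satisfies at most a fraction $k^{-11}$ of the edges.

\begin{lemma}\label{lem:sound}
Every vector $a$ in the range of $\Pi$ satisfies
\[
\|a\|_1\le m_k\sqrt N\,\|a\|_2,\qquad m_k:=\sqrt{2/\pi}+6/\sqrt k .
\]
\end{lemma}

\begin{proof}
Write $a=\sum_{v,i}z_{v,i}f_{v,i}$, and regard $a$ as a random variable on a uniformly random geo. We may normalize so that
\[
\E a^2=\frac1{|\mathcal V|}\sum_v\|z_v\|^2=1 .
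\]
We must show that $\E|a|\le m_k$.

\medskip\noindent\emph{Step 1: large coefficients rarely meet.}
Call a label $i$ \emph{heavy} for $v$ if $|z_{v,i}|>1/k$. For a given star, call $(j,\ell)\in[k]\times[L']$ heavy if $p_{v_jy}^{-1}(\ell)$ contains a label that is heavy for $v_j$. Call it \emph{light} otherwise. A star is \emph{good} if for each $\ell$ at most one pair $(j,\ell)$ is heavy. We claim that a uniformly random star is good with probability at least $1-2/k$.

Let $\mathcal L_v$ be the set of heavy labels of $v$ if $\|z_v\|^2\le k^2$, and let it be empty otherwise. Then $|\mathcal L_v|\le k^4$. By Markov's inequality and a union bound, some $v_j$ has $\|z_{v_j}\|^2>k^2$ with probability at most $1/k$.

Let $\omega_{y,\ell}$ be the fraction of neighbors $v$ of $y$ with $\ell\in p_{vy}(\mathcal L_v)$. Then $\sum_\ell\omega_{y,\ell}\le k^4$. Label each $y$ by a maximizer of $\omega_{y,\ell}$, and each $v$ by a uniform element of $\mathcal L_v$ if there is one. The expected fraction of satisfied edges is at least $k^{-4}\,\E_y\max_\ell\omega_{y,\ell}$. Hence
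\[
\E_y\max_\ell\omega_{y,\ell}\le k^{-7}
\qquad\text{and}\qquad
\E_y\sum_\ell\omega_{y,\ell}^2\le k^{-3}.
\]
Given $y$, the vertices $v_j$ are independent. So two of the $k$ sets $p_{v_jy}(\mathcal L_{v_j})$ intersect with probability at most $\binom k2k^{-3}\le1/k$. This proves the claim.

\medskip\noindent\emph{Step 2: the characteristic function on a good star.}
Fix a star $T$ and $0\le t\le\sqrt k$. Define
\[
q_{j\ell}=\prod_{i\in p_{v_jy}^{-1}(\ell)}\cos(tz_{v_j,i}),\qquad
e_{j\ell}=\frac{t^2}2\sum_{i\in p_{v_jy}^{-1}(\ell)}z_{v_j,i}^2 .
\]
Then $0\le1-q_{j\ell}\le\min(2,e_{j\ell})$. Given $T$, the variable $a$ is a sum of independent terms, one for each $\ell\in[L']$. The term for $\ell$ is $\sum_{i\in p_{v_jy}^{-1}(\ell)}\varepsilon_{j,i}z_{v_j,i}$ with $j=x_\ell$. Therefore
\[
\chi_T(t):=\E[\cos(ta)\mid T]=\prod_\ell\Big(\frac1k\sum_jq_{j\ell}\Big).
\]

Put $\lambda=1+4/k$. Since $1-h\ge e^{-h/(1-h)}$ and $k\ge4$,
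\begin{equation}\label{eq:elementary}
1-h\ge e^{-\lambda h}\qquad\text{for }0\le h\le2/k .
\end{equation}
If $(j,\ell)$ is light, each of its coefficients $z$ has $t^2z^2/2\le1/(2k)$. Combining $\cos(tz)\ge1-t^2z^2/2$ with \eqref{eq:elementary} gives $q_{j\ell}\ge e^{-\lambda e_{j\ell}}$.

Now let $T$ be good. For each $\ell$, let $e'_\ell$ and $e''_\ell$ be the sums of $e_{j\ell}/k$ over the light and the heavy pairs $(j,\ell)$ respectively. Write the $\ell$-th factor of $\chi_T(t)$ as $F_\ell-h_\ell$, where
\[
F_\ell=\frac1k\Big(\sum_{j:\,(j,\ell)\text{ light}}q_{j\ell}+\sum_{j:\,(j,\ell)\text{ heavy}}1\Big),\qquad
h_\ell=\frac1k\sum_{j:\,(j,\ell)\text{ heavy}}(1-q_{j\ell}).
\]
Jensen's inequality gives $F_\ell\ge e^{-\lambda e'_\ell}$, and we also have $0\le1-F_\ell\le e'_\ell$. Because $T$ is good, $0\le h_\ell\le\min(2/k,e''_\ell)$. Using \eqref{eq:elementary} again,
\[
F_\ell(1-h_\ell)\ge e^{-\lambda(e'_\ell+e''_\ell)},\qquad
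\big|(F_\ell-h_\ell)-F_\ell(1-h_\ell)\big|=h_\ell(1-F_\ell)\le\frac2k\,e'_\ell .
\]
The numbers $F_\ell-h_\ell$ and $F_\ell(1-h_\ell)$ lie in $[-1,1]$, so their products over $\ell$ differ by at most the sum of these differences. We obtain
\begin{equation}\label{eq:star}
\chi_T(t)\ge e^{-\lambda e_T}-\frac2k\,e_T,\qquad
e_T:=\sum_\ell(e'_\ell+e''_\ell)=\frac{t^2}{2k}\sum_j\|z_{v_j}\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: averaging.}
For a star that is not good, define $e_T$ by the same formula and use $\chi_T(t)\ge-1\ge e^{-\lambda e_T}-2$. We have $\E e_T=t^2/2$. Step~1, \eqref{eq:star} and Jensen's inequality give
\begin{equation}\label{eq:char}
\chi(t):=\E\cos(ta)\ge e^{-\lambda t^2/2}-\frac{t^2+4}k\qquad\text{for }0\le t\le\sqrt k .
\end{equation}
Now apply the identity
\[
\E|a|=\frac2\pi\int_0^\infty\frac{1-\chi(t)}{t^2}\,dt .
\]
Use $1-\chi(t)\le t^2/2$ for $t<1/\sqrt k$, use $1-\chi(t)\le2$ for $t>\sqrt k$, and use \eqref{eq:char} in between. The term $1-e^{-\lambda t^2/2}$ contributes at most $\sqrt{2\lambda/\pi}$, by the same identity for a Gaussian of variance $\lambda$. Altogether,
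\[
\E|a|\le\sqrt{\frac{2\lambda}\pi}+\frac2\pi\cdot\frac{\frac12+2+1+4}{\sqrt k}\le\sqrt{\frac2\pi}+\frac6{\sqrt k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The construction takes polynomial time, and we have checked the \textsc{Yes} case. In the \textsc{No} case, let $w$ be any assignment and let $a\in\mathbb R^N$ satisfy $\ip a{s\circ w}=1$, that is, $\ip aw=N$. By Lemma~\ref{lem:sound},
\[
N\le\|\Pi a\|_1+\|(I-\Pi)a\|_1\le\sqrt N\,\big(m_k\|\Pi a\|_2+\|(I-\Pi)a\|_2\big).
\]
The Cauchy--Schwarz inequality then gives
\[
\|\Pi a\|_2^2+k\|(I-\Pi)a\|_2^2\ge\frac N{m_k^2+1/k}.
\]
For $H=\kappa(I-\one\one^\top/N)$ we have $(a\circ w)^\top H(a\circ w)=\kappa(\|a\|_2^2-N)$. Hence
\begin{align*}
a^\top Ka+(a\circ w)^\top H(a\circ w)
&=(1+\kappa)\big(\|a\|_2^2+k\|(I-\Pi)a\|_2^2\big)-\kappa N\\
&\ge\Big(\frac{1+\kappa}{m_k^2+1/k}-\kappa\Big)N .
\end{align*}
As $k\to\infty$, the coefficient of $N$ tends to $\frac\pi2(1+\kappa)-\kappa=\alpha(\kappa)$. Choose $k$ so that it is positive and at least $\alpha(\kappa)-\eta$. By Lemma~\ref{lem:lower}, every experiment has risk at least $(\alpha(\kappa)-\eta)N$.
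\end{proof}

\end{document}
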